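# Classifiers with learning curve regularization: label-free penalties adapt to the margin in every model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary classification by penalized hinge loss, with a penalty that may not depend on the labels. From an arbitrary learning rule we construct such a penalty: a classifier is charged the weighted area under the rule's learning curve for that classifier. The resulting estimator satisfies an oracle inequality for every distribution, with no entropy, eigenvalue or nestedness condition. In particular, suppose the rule learns Bayes' rule from $m$ noise-free labels with error $O(m^{-1/(1+\rho)})$, $0\le\rho<1$. Then the estimator has excess risk $O((\log n/n)^{\kappa/(2\kappa+\rho-1)})$ under margin parameter $\kappa$, without knowing $\rho$ or $\kappa$. Under bounded noise, these penalties match every other procedure up to a logarithmic factor, and minimax risks in arbitrary models are determined, up to logarithms, by noise-free learning curves. We also prove a precise form of the conjecture of Tarigan and van de Geer that the quadratic penalty with a label-free smoothing parameter does not adapt to the margin.

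*Keywords:* binary classification; chaining; hinge loss; learning curve; margin; oracle inequality; penalized classification rule

## 1. Introduction

Consider a random pair $(X,Y)\in\mathcal X\times\{-1,+1\}$ with law $P$. Write $Q$ for the law of $X$, $\|\cdot\|_1$ for the $L_1(Q)$ norm, and $\eta(x):=P(Y=1\mid X=x)$. A classifier $f:\mathcal X\to\mathbb R$ predicts $\operatorname{sign}f(X)$, where $\operatorname{sign}0:=1$. We call $f$ *binary* if its values are $\pm1$. The best predictions are those of Bayes' rule $f^*:=\operatorname{sign}(2\eta-1)$, and $f$ is judged by

$$\mathcal E_0(f):=P(Y\ne\operatorname{sign}f(X))-P(Y\neq f^*(X)).$$

The training set consists of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The theoretical and empirical hinge losses are

$$R(f):=E(1-Yf(X))_+,\qquad R_n(f):=\frac1n\sum_{i=1}^n(1-Y_if(X_i))_+ .$$

Both are affine on the classifiers with values in $[-1,1]$. For such classifiers,

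$$\mathcal E(f):=R(f)-R(f^*)=\int|2\eta-1|\,|f-f^*|\,dQ\ \ge\ \mathcal E_0(f),\tag{1}$$

and $\mathcal E(f)=2\mathcal E_0(f)$ when $f$ is binary.

The attainable excess risk depends on the complexity of $f^*$ and on the *margin*, that is, the mass near $\{\eta=\frac12\}$. For entropy exponent $\rho<1$ and margin parameter $\kappa\ge1$, the benchmark is $n^{-\kappa/(2\kappa+\rho-1)}$ (Mammen and Tsybakov 1999; Tsybakov 2004). The margin is invisible in the features, so one might expect that a penalty must use the labels in order to adapt to both quantities.

Tarigan and van de Geer (2006) showed that this is not always so. They minimize $R_n(\sum_j\alpha_j\psi_j)+\lambda\sum_j|\alpha_j|$ with a label-free $\lambda$ of order $\sqrt{\log n/n}$, and obtain an oracle inequality for all $\kappa$ at once. The square root penalty of Tsybakov and van de Geer (2005) has a similar property. Both results rest on expansions in a well-conditioned system. Tarigan and van de Geer point out that their theory excludes overcomplete systems and averages of correlated classifiers, and that it measures approximation by hinge loss instead of prediction error. They also conjecture that the quadratic penalty cannot adapt in this way.

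We ask in which models a label-free penalty can adapt, and find that it can in all of them. The starting point is the identity

$$\lambda\sum_j|\alpha_j|=\frac12\int_0^\infty\sum_j\min\Big(\alpha_j^2,\frac{\lambda^2}{u^2}\Big)\,du.\tag{2}$$

The integrand is the ideal risk (Donoho and Johnstone 1994) for estimating $\alpha$ in noise of level $\lambda/u$. So the $\ell_1$ penalty of a candidate is the error one would make in estimating that candidate, integrated over the signal strength $u$. This description does not mention base functions. Moreover, the error can be simulated for any learning rule, by letting the candidate label a set of features.

Theorem 2.1 shows that a penalty built in this way yields an oracle inequality for every $P$. It has three main consequences.

* Every noise-free learning curve converts into fast rates under unknown, heterogeneous noise (Theorem 3.1). The learning rule is a black box, and $Q$ is unknown.
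* Under bounded noise, every procedure, even one that is told the noise level, is matched up to a logarithmic factor at every pair $(Q,f^*)$ (Theorem 3.2).
* For any set of pairs $(Q,f^*)$, the minimax risk under bounded noise is bounded above and below in terms of the noise-free minimax risk (Theorem 3.3). No description by the entropies under the individual $Q$ is possible in this generality (Dudley *et al.* 1994).

These are statistical results. Unlike the $\ell_1$ penalized estimator, ours is not computationally feasible in general; see Remark 2.1.

Adaptation to the margin is known to be possible by other means. These include pairwise comparisons (Tsybakov 2004; Audibert 2004; Catoni 2007), hold-out and aggregation (Massart 2007; Lecué 2007), and local Rademacher penalties for nested models (Koltchinskii 2006; Arlot and Bartlett 2011). All use the labels to decide how much to regularize. The tree penalty of Scott and Nowak (2006) is label-free, but its rates are no faster than $n^{-1/2}$.

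The idea of running a learning rule on artificial labellings of an unlabelled sample is due to Benedek and Itai (1991) and Hopkins *et al.* (2022), whose work is closest to Theorem 3.1. Without further assumptions, that reduction leaves $2^m$ candidates and gives the trade-off $m^{-1/(1+\rho)}+(m/n)^{\kappa/(2\kappa-1)}$, which is never of smaller order than $n^{-1/2}$. We pay only for the labels that a coarser run of the rule gets wrong, in the spirit of the mistake coding of Ben-David *et al.* (2009). Our deviation bound combines chaining with a change of measure, a technique of Audibert and Bousquet (2007) and Asadi *et al.* (2018). Asadi and Abbe (2020) use such bounds for regularization. The additional step here is to make the coarse levels of the penalty cancel between the estimator and its competitor. This cancellation produces the adaptation to the margin.

Section 2 contains the conditions and main theorems, including the result on the quadratic penalty. Section 3 derives the three consequences, and Section 4 treats examples. The oracle inequalities are proved in Section 5, and the remaining results in Section 6.

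## 2. An oracle inequality for label-free penalties

### 2.1. Conditions and main theorem

The margin enters through the function

$$H(z):=\int(z-|2\eta-1|)_+\,dQ,\qquad z>0.$$

The oracle inequality assumes nothing about $H$. For rates, we use the condition of Tsybakov (2004).

**Condition A.** *For some $\kappa\ge1$ and $C_0\geq 1$, we have $Q(|2\eta-1|<z)\le(C_0z)^{1/(\kappa-1)}$ for all $z>0$. For $\kappa=1$, this means that $|2\eta-1|\ge1/C_0$ almost surely.*

Under Condition A, $H(z)\le z(C_0z)^{1/(\kappa-1)}$ if $\kappa>1$, and $H(1/C_0)=0$ if $\kappa=1$.

Fix an integer $N\ge n$. For each level $k=0,1,2,\dots$, choose a *pilot experiment* $(m_k,\xi_k,A_k)$. Here $0\le m_k\le N$ is a number of labels and $0\le\xi_k<\frac12$ is a flip probability. The learning rule $A_k$ is any measurable map that takes $N$ features, $m_k$ of them labelled, to a binary classifier.

For binary $f$, suppose the features are drawn independently from $Q$, and the labels are the values of $f$, flipped independently with probability $\xi_k$. Denote the resulting error by

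$$\epsilon_k(f):=\mathbb E\,Q(A_k\ne f).\tag{3}$$

The sequence $(\epsilon_k(f))$ is the *learning curve* at $f$. Our only requirement is that the experiments become less informative as $k$ grows. It concerns the choices of the statistician, and not $P$.

**Condition I.** *For all $k$, $m_kI_k\le n4^{-k}$, where*

$$I_k:=(1-2\xi_k)\log\frac{1-\xi_k}{\xi_k}\ \text{ if }\xi_k>0,\qquad I_k:=\log(m_k\vee1)\ \text{ if }\xi_k=0.$$

The penalty is computed from three blocks $U_1,U_2,U_3$ of $N$ unlabelled features each, drawn from $Q$ independently of each other and of the training set. For $N=n$, one may obtain them by discarding the labels of three quarters of a sample of size $4n$.

A *labelling* is a vector $v\in\{-1,+1\}^{3N}$ that gives a sign to each point of the blocks. A binary classifier induces a labelling by evaluation. Let $d_a$ be the proportion of disagreements on block $a$, and put $d:=d_1+d_2+d_3$.

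Given $v$, we can simulate experiment $k$ on block $b$. Choose $m_k$ of its points uniformly without replacement, label them by $v$, flip each label with probability $\xi_k$, and apply $A_k$. Call the result $G_{k,b}(v)$. With $\mathbb E^\circ$ denoting expectation over the simulation only, define

$$f_v:=\frac13\sum_{b=1}^3\mathbb E^\circ G_{0,b}(v),\qquad c_k(v):=\sum_{b=1}^3\sum_{a\ne b}\mathbb E^\circ d_a(G_{k,b}(v),v).$$

Thus $f_v$ is a classifier with values in $[-1,1]$, and $c_k(v)$ is a cross-validated estimate of the learning curve at $v$. Next, let

$$e_0(v):=c_0(v),\qquad e_k(v):=\min_{v'}\{d(v,v')+c_k(v')\},\quad k\ge1.$$

The penalty and the estimator are

$$\operatorname{pen}(v):=100\sum_{k=0}^\infty2^{-k}e_k(v),\qquad \hat v:=\arg\min_v\{R_n(f_v)+\operatorname{pen}(v)\},\qquad\hat f_n:=f_{\hat v}.\tag{4}$$

Ties are broken by a fixed ordering. The classifiers $f_v$ and their penalties are all determined before the training set is seen.

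**Theorem 2.1.** *Assume Condition I. For every distribution $P$, every binary classifier $f$, and every $t=2^{-J}$, $J=0,1,\dots$,*

$$\mathbb ER(\hat f_n)-R(f)\le602\sum_{k=0}^J2^{-k}\epsilon_k(f)+256\,t\,\mathbb E\|\hat f_n-f\|_1+\frac{64}{nt}.\tag{5}$$

*Consequently,*

$$\mathbb E\,\mathcal E(\hat f_n)\le\inf_{f,\,J}\Big\{3\,\mathcal E(f)+4H(512t)+1204\sum_{k=0}^J2^{-k}\epsilon_k(f)+\frac{128}{nt}\Big\}.\tag{6}$$

The penalty contains all levels, but the bound contains only those up to $J$. A favourable margin allows a small $J$, and the estimator benefits without knowing it. Since $f$ is binary, the approximation term in (6) is $6\mathcal E_0(f)$. It is therefore measured in prediction error. We have not optimized the constants.

**Remark 2.1.** A version of Theorem 2.1 that preserves polynomial running time should not be expected. Gaussian elimination learns parity functions from noise-free labels. Such a version would therefore learn parities with noise in polynomial time, which is believed to be impossible (see Blum *et al.* 2003).

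### 2.2. An explicit penalty, and averaging classifiers

When complexity is described by code lengths, neither simulation nor extra features are needed. Let $\mathcal G$ be a countable set of binary classifiers, with weights $L(g)$ such that $\sum_ge^{-L(g)}\le1$. Let $d_n$ be the proportion of disagreements on $X_1,\dots,X_n$. For $g\in\mathcal G$, put

$$\operatorname{pen}(g):=100\Big[\frac{L(g)}n+\sum_{k=1}^\infty2^{-k}\min_{g'\in\mathcal G}\Big\{d_n(g,g')+\frac{4^kL(g')}n\Big\}\Big].\tag{7}$$

This is a dyadic analogue of (2). It is also a variant of the pointwise functional in Talagrand's generic chaining (Talagrand 2005). All minima are attained, because the sublevel sets of $L$ are finite.

**Theorem 2.2.** *Let $\hat f_n$ minimize $R_n(g)+\operatorname{pen}(g)$ over $\mathcal G$, with the penalty (7). Then (5) and (6) hold for every $P$, with*

$$\epsilon_k(f):=\min_{g\in\mathcal G}\{Q(f\ne g)+4^kL(g)/n\}.$$

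Since $R_n$ is affine, $\hat f_n$ also minimizes $R_n(\sum_g\alpha_gg)+\sum_g\operatorname{pen}(g)|\alpha_g|$ over all probability vectors $\alpha$. A suitably weighted $\ell_1$ penalty on averages thus adapts to the margin, relative to the base classifiers, however correlated these are.

### 2.3. The quadratic penalty

For a kernel $\mathcal K$, let $\hat f^{\lambda}$ minimize $R_n(f)+\lambda\|f\|_{\mathcal K}^2$. Tarigan and van de Geer (2006, Section 2.3) conjecture that it cannot adapt to $\kappa$ if $\lambda$ depends only on the features. Their statement is informal. We prove it in the following form, in which only the noise differs between two fixed distributions.

**Theorem 2.3.** *Let $\kappa>1$. There are a bounded kernel on $\mathbb Z$, constants $c,\theta>0$, and distributions $P_1$ and $P_\kappa$ with the following properties. They have the same $Q$ and the same $f^*$, and satisfy Condition A with parameters $1$ and $\kappa$ respectively.*

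*(i) For large $n$ and any $\lambda=\lambda(X_1,\dots,X_n)>0$,*

$$\mathbb E_{P_1}\mathcal E_0(\hat f^\lambda)\ge cn^{-2(1-\theta)/3}\qquad\text{or}\qquad\mathbb E_{P_\kappa}\mathcal E_0(\hat f^\lambda)\ge cn^{-1/3}.$$

*(ii) One deterministic sequence $\lambda_n$ gives $\mathbb E_{P_1}\mathcal E_0(\hat f^{\lambda_n})=O(n^{-2/3})$, and another gives $\mathbb E_{P_\kappa}\mathcal E_0(\hat f^{\lambda_n})=O(n^{-2\kappa/(4\kappa-1)})$.*

*(iii) A single estimator of the form (4) attains both rates in (ii), up to logarithmic factors.*

As $2\kappa/(4\kappa-1)>\frac12$, every label-free $\lambda$ loses a power of $n$ under one of the two distributions.

## 3. On learning curves and optimality

### 3.1. From noise-free labels to fast rates

**Lemma 3.1.** *Let $1/n\le\delta_n\to0$. In Theorem 2.1 or 2.2, suppose that $\epsilon_k(f^*)\le B(4^k\delta_n)^{1/(1+\rho)}$ whenever $4^k\delta_n\le1$. If $0\le\rho<1$ and Condition A holds, then*

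$$\mathbb E\,\mathcal E(\hat f_n)=O\big(\delta_n^{\kappa/(2\kappa+\rho-1)}\big).$$

*If $\rho>1$, then $\mathbb E\,\mathcal E(\hat f_n)=O(\delta_n^{1/(1+\rho)})$ without any margin condition. The constants depend only on $B,\rho,\kappa,C_0$.*

*Proof.* Take $f=f^*$ in (6), and $t\ge\delta_n^{1/2}$. For $\rho<1$, the sum is $O(\delta_n^{1/(1+\rho)}t^{-(1-\rho)/(1+\rho)})$. If $\kappa>1$, choose $t\asymp\delta_n^{(\kappa-1)/(2\kappa+\rho-1)}$. If $\kappa=1$, choose a fixed $t\le1/(512C_0)$. In both cases every term is at most of the stated order.

For $\rho>1$, the sum is $O(\delta_n^{1/(1+\rho)})$. Choose $t\asymp\delta_n^{1/2}$ and use $H(z)\le z$. □

**Theorem 3.1.** *Let $A$ be any learning rule, and let $n\ge3$. Define $\hat f_n$ by (4) with $N=n$, $A_k=A$, $\xi_k=0$ and*

$$m_k=1\vee\lfloor n4^{-k}/\log n\rfloor.\tag{8}$$

*Let $P$ satisfy Condition A. Suppose that for some $0\le\rho<1$ and all $m\geq 1$, the rule $A$ applied to $m$ noise-free examples $(X_i,f^*(X_i))$ has $\mathbb E\,Q(A\ne f^*)\le Bm^{-1/(1+\rho)}$. Then*

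$$\mathbb E\,\mathcal E(\hat f_n)=O\Big(\Big(\frac{\log n}n\Big)^{\kappa/(2\kappa+\rho-1)}\Big).$$

*If $A$ satisfies the same bound when labels are flipped with probability $\frac14$, then the choice $\xi_k=\frac14$, $m_k=\lfloor n4^{-k}\rfloor$ gives $O(n^{-\kappa/(2\kappa+\rho-1)})$.*

*Proof.* Both choices satisfy Condition I, since $\log m_k\le\log n$ and $\frac12\log3<1$. Apply Lemma 3.1 with $\delta_n=\log n/n$ and $\delta_n=1/n$ respectively. □

The exponent cannot be improved, because it is minimax for boundary fragments (see Section 4.2). The logarithm in the first statement cannot be removed in general either. Classifiers that equal $+1$ at a single point are learned without noise with error at most $1/m$, while their minimax risk under bounded noise is of order $\log n/n$ (Massart and Nédélec 2006).

### 3.2. Comparison with arbitrary procedures

In the rest of Section 3, $C$ denotes a universal constant. Let $P_{Q,f,u}$ have marginal $Q$ and $2\eta-1=uf$. This is the flip probability $(1-u)/2$, and for $u\le\frac12$ the corresponding value of $I_k$ is

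$$u\log\frac{1+u}{1-u}\le3u^2.\tag{9}$$

**Theorem 3.2.** *For each $u\in\{\frac12,\frac14,\dots\}$, let $A^u$ be any rule based on $n$ observations. Write $r(u;Q,f)$ for $\mathbb E\,\mathcal E_0(A^u)$ under $P_{Q,f,u}$. There is one estimator of the form (4), with $N=n$, such that for all $0<h\le1$ and all $P$ with $|2\eta-1|\ge h$,*

$$\mathbb E\,\mathcal E(\hat f_n)\le C\sum_{u\ge2^{-11}h}r(u;Q,f^*)+\frac C{nh}.$$

*Proof.* At level $k$, use $m_k=n$, $u=2^{-k-1}$, $\xi_k=(1-u)/2$ and $A_k=\operatorname{sign}A^u$. Condition I follows from (9), and $2^{-k}\epsilon_k(f^*)=2r(u;Q,f^*)$. In (6), take $f=f^*$ and $512t\le h<1024t$, so that $H(512t)=0$. □

The sum has at most $11+\log_2(1/h)$ terms. Each is at most the competitor's worst risk over distributions with the same $(Q,f^*)$ and margin at least $2^{-11}h$. Apart from this change of constant, the extra unlabelled features and the parametric term $1/(nh)$, a label-free penalty therefore costs at most a factor of order $\log(2/h)$.

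### 3.3. Minimax risks in arbitrary models

Let $\mathcal D$ be any set of pairs $(Q,f)$ with $f$ binary. Let $M(m,N)$ be the minimax value over $\mathcal D$ of $\mathbb E\,Q(A\neq f)$, for rules $A$ that see $N$ features, $m$ of them labelled by $f$ without noise. Let $\mathcal R(n,h)$ be the minimax value of $\mathbb E\,\mathcal E_0$ for $n$ observations, over all $P$ with $(Q,f^*)\in\mathcal D$ and $|2\eta-1|\ge h$.

**Theorem 3.3.** *Let $n\ge3$, and let $m_k$ be given by (8). For $0<h\le1$,*

$$\mathcal R(4n,h)\le C\sum_{k:\,2^{-k}\ge2^{-10}h}2^{-k}M(m_k,n)+\frac C{nh}.$$

*Conversely, for $0<h\le2^{-10}$,*

$$h\,M(\lceil2^{20}nh^2\rceil,4n)\le C\,\mathcal R(n,h)+\frac C{nh}.$$

*Proof.* For the first bound, use nearly minimax noise-free rules at all levels, with $N=n$. Then apply (6) with $f=f^*$ and $512t\le h<1024t$.

For the second, we exchange the roles of the two problems. Let $A$ be a binary rule whose maximal risk in the noisy problem is at most $\mathcal R(n,h)+\varepsilon$. Apply Theorem 2.1 with a noise-free training set of size $n':=\lceil2^{20}nh^2\rceil\le n$, and blocks of size $N=n$. At levels $k\le9$, use $m_k=n$, $\xi_k=(1-h)/2$ and $A_k=A$. At the other levels, use $m_k=0$ and any rule.

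Condition I holds, since $3nh^2\le n'4^{-9}$. For $k\le9$ we have $\epsilon_k(f^*)\le(\mathcal R(n,h)+\varepsilon)/h$. Without noise, $H(1)=0$. So (6) with $J=9$ gives

$$\mathbb E\,Q(\operatorname{sign}\hat f_{n'}\ne f^*)\le C(\mathcal R(n,h)+\varepsilon)/h+C/n'.$$

This estimator uses $n'$ labels and at most $4n$ features. Let $\varepsilon\downarrow0$. □

In this sense, $n$ labels of signal strength $u$ are worth about $nu^2$ noise-free labels, in every model.

## 4. Examples

### 4.1. Arbitrary lists of models, and arbitrary base functions

Let $\mathcal G_1,\mathcal G_2,\dots$ be classes of binary classifiers, not necessarily nested, satisfying the usual measurability conditions. Suppose that $\mathcal G_j$ induces at most $e^{D_j}$ labellings of any $2n$ points, where $D_j\ge1$ and $\sum_je^{-D_j}\le1$.

Draw $n$ additional features. For each $j$, select one member of $\mathcal G_j$ for every labelling that it induces on them. Let $\mathcal G$ be the set of selected classifiers, and let $L(g)$ be the smallest $2D_j$ for which $g$ was selected.

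**Theorem 4.1.** *Under Condition A, the estimator of Theorem 2.2 satisfies*

$$\mathbb E\,\mathcal E_0(\hat f_n)\le\inf_j\Big\{3\inf_{f\in\mathcal G_j}\mathcal E_0(f)+C\Big(\frac{D_j}n\Big)^{\kappa/(2\kappa-1)}\Big\},$$

*where $C$ depends only on $\kappa$ and $C_0$.*

For instance, let $\psi_1,\dots,\psi_p$ be any functions, and let $f_\alpha=\sum_i\alpha_i\psi_i$. Write $\|\alpha\|_0$ for the number of non-zero coefficients, and take $\mathcal G_j=\{\operatorname{sign}f_\alpha:\|\alpha\|_0\le j\}$. By Sauer's lemma we may use $D_j=j\log(p(2n+1))$. Hence

$$\mathbb E\,\mathcal E_0(\hat f_n)\le\inf_{\alpha\ne0}\Big\{3\,\mathcal E_0(f_\alpha)+C\Big(\frac{\|\alpha\|_0\log(p(2n+1))}n\Big)^{\kappa/(2\kappa-1)}\Big\}.$$

This is the trade-off of Tarigan and van de Geer (2006, Theorem 2.1), with prediction error in the approximation term. It needs no condition on the eigenvalues or the supremum norms of the system.

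### 4.2. Boundary fragments

Let $\mathcal X=[0,1]^{q+1}$, and suppose that $Q$ has a bounded density. Assume that $f^*(x',x_{q+1})=\operatorname{sign}(b^*(x')-x_{q+1})$, where $b^*$ belongs to a Hölder ball of smoothness $\beta$ on $[0,1]^q$. Put $\rho=q/\beta$. Such a ball has an $\varepsilon$-net in supremum norm with log-cardinality $O(\varepsilon^{-\rho})$ (Kolmogorov and Tikhomirov 1959).

Fix a countable list of Hölder balls that includes this one. Let $\mathcal G$ consist of the fragments whose boundaries lie in a minimal $2^{-i}$-net $\mathcal N_{i,j}$ of the $j$th ball, for $i,j\ge1$. Give them the weights $L=\log|\mathcal N_{i,j}|+i+j$, using the smallest value in case of repetition.

**Theorem 4.2.** *The estimator of Theorem 2.2 satisfies $\mathbb E\,\mathcal E(\hat f_n)=O(n^{-\kappa/(2\kappa+\rho-1)})$ in each of the following cases:*

*(i) $\rho<1$ and Condition A holds;*

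*(ii) $\rho>1$ and $|2\eta(x)-1|\le c|x_{q+1}-b^*(x')|^{\kappa-1}$ for some $c>0$ and $\kappa\ge1$.*

Case (i) is the minimax rate of Mammen and Tsybakov (1999) and Tsybakov (2004). Case (ii) gives the rate of Tarigan and van de Geer (2006, Theorem 4.1) for roughness greater than one, without its logarithmic factor. These exponents are known. The point is that one label-free penalty yields them all.

## 5. Proof of Theorems 2.1 and 2.2

Fix a binary $f$ and $t=2^{-J}$, and put $\tau:=512t$. If $\tau\ge2$, then (5) follows from $R(\hat f_n)-R(f)\le\|\hat f_n-f\|_1$. Since $\tau$ is a power of two, we may assume $\tau\le1$ in proving (5).

### 5.1. A chaining inequality

Let $\hat d$ be the proportion of disagreements either on $X_1,\dots,X_n$, or on an independent block of $N\ge n$ features. For binary $g$, define

$$T(g):=(R-R_n)(g)+\tau\{\hat d(g,f)-Q(g\ne f)\}.$$

**Lemma 5.1.** *For fixed binary $g,g'$ and $0<\lambda\le1/16$,*

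$$\mathbb E\exp\big(n\lambda\{T(g)-T(g')\}-16n\lambda^2\hat d(g,g')\big)\le1.$$

*Proof.* Put $W:=Y(g-g')(X)$, $V:=1\{g\ne f\}(X)-1\{g'\ne f\}(X)$ and $p:=Q(g\ne g')$. Then $|V|=1\{g\neq g'\}(X)$ and $|W|=2|V|$. The difference $T(g)-T(g')$ is the centred sample mean of $W$ plus $\tau$ times that of $V$. We use the bound $Ee^Z\le\exp(EZ+EZ^2)$ for $|Z|\le1$.

Suppose first that $\hat d$ is computed on the training features. The variable $Z=\lambda W+\lambda\tau V-16\lambda^2|V|$ satisfies $|Z|\le4\lambda|V|$. Hence

$$Ee^{Z-\lambda EW-\lambda\tau EV}\le e^{-16\lambda^2p+16\lambda^2p}=1.$$

Take the product over the observations.

In the other case, the expectation factorizes. The training set contributes at most $e^{4n\lambda^2p}$. Put $Z'=\lambda\tau(V-EV)-16\lambda^2|V|$. The same bound gives $Ee^{Z'}\le e^{-12\lambda^2p}$. By Jensen's inequality, the block contributes

$$(Ee^{nZ'/N})^N\le(Ee^{Z'})^n\le e^{-12n\lambda^2p}.\qquad\square$$

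Now let $\pi$ be a probability measure on a product $\Omega_0\times\dots\times\Omega_J$ of countable sets. Suppose that each $\omega_k\in\Omega_k$ determines a binary classifier $G_k$, and put $G_{J+1}:=f$. These objects may be random, provided they are jointly independent of the data that define $T$. The subscript $\ge k$ denotes the marginal law of $(\omega_k,\dots,\omega_J)$, and KL is the Kullback–Leibler divergence.

**Lemma 5.2.** *There is a random variable $\zeta$ with $\mathbb E\zeta\le0$ and the following property. Let $\nu$ be any probability measure on the product, and let $s_0,\dots,s_{J+1}\ge0$. They may depend on all the data. Suppose that, for $0\le k\le J$,*

$$E_\nu\hat d(G_k,G_{k+1})\le s_k+s_{k+1},\qquad\operatorname{KL}(\nu_{\ge k}\|\pi_{\ge k})\le\sum_{l=k}^J\{n4^{-l}(s_l+s_{l+1})+1\}.\tag{10}$$

*Then*

$$E_\nu T(G_0)-T(f)\le99\sum_{k=0}^J2^{-k}s_k+33\,t\,s_{J+1}+\frac{64}{nt}+\zeta.$$

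*Proof.* Put $\lambda_k:=2^{-k}/16$ and

$$M_k:=E_\pi\exp\big(n\lambda_k\{T(G_k)-T(G_{k+1})\}-16n\lambda_k^2\hat d(G_k,G_{k+1})\big).$$

Lemma 5.1 gives $\mathbb EM_k\le1$. So $\zeta:=\sum_{k\le J}(\log M_k)/(n\lambda_k)$ has $\mathbb E\zeta\le0$. It does not depend on $\nu$.

The variational inequality $E_\nu F\le\operatorname{KL}(\nu\|\pi)+\log E_\pi e^F$, applied to the marginals, yields

$$E_\nu\{T(G_k)-T(G_{k+1})\}\le2^{-k}E_\nu\hat d(G_k,G_{k+1})+\frac{16\cdot2^k}n\operatorname{KL}(\nu_{\ge k}\|\pi_{\ge k})+\frac{\log M_k}{n\lambda_k}.$$

Sum over $k\le J$, insert (10), and use $\sum_{k\le l}2^k\le2^{l+1}$. This gives

$$E_\nu T(G_0)-T(f)\le33\sum_{l=0}^J2^{-l}(s_l+s_{l+1})+\frac{32}n\sum_{l=0}^J2^l+\zeta.$$

The first sum is at most $3\sum_{k\le J}2^{-k}s_k+ts_{J+1}$, and the second is at most $2/t$. □

### 5.2. Proof of Theorem 2.1

The *transcript* of a simulation consists of the chosen subset of the block and the labels handed to $A_k$. Given the block, it determines the output. Let $q_{k,b}(v)$ be the law of the transcript of experiment $k$ on block $b$ with labelling $v$.

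If $\xi_k>0$, put $\bar q_{k,b}:=q_{k,b}$. If $\xi_k=0$, define $\bar q_{k,b}$ in the same way as $q_{k,b}$, but with flip probability $1/(m_k+1)$.

**Lemma 5.3.** *Under Condition I, for all labellings $v,v'$,*

$$\operatorname{KL}(q_{k,b}(v)\|\bar q_{k,b}(v'))\le n4^{-k}d_b(v,v')+1.$$

*Proof.* We may assume $m_k\ge1$. The subset has the same law under both measures. Condition on it, and let $\Delta$ be the number of its points at which $v\ne v'$. If $\xi_k>0$, the conditional divergence is $\Delta I_k$. If $\xi_k=0$, it is

$$\Delta\log(m_k+1)+(m_k-\Delta)\log(1+1/m_k)\le\Delta\log m_k+1.$$

Finally, $\Delta$ has mean $m_kd_b(v,v')$. □

Let $v^*$ be the labelling induced by $f$, and write $S(v):=\sum_{k=0}^J2^{-k}e_k(v)$.

**Lemma 5.4.** *There is a random variable $\zeta$ with $\mathbb E\zeta\le0$ such that, for all $v$,*

$$(R-R_n)(f_v)-(R-R_n)(f)\le100S(v)-100\,t\,d(v,v^*)+\frac\tau2\|f_v-f\|_1+\frac{64}{nt}+\zeta.\tag{11}$$

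*Proof.* Fix $a\in\{1,2,3\}$ and take $\hat d=d_a$. We let the levels alternate between the other two blocks: $b_k:=a+1$ for even $k$ and $b_k:=a+2$ for odd $k$, modulo 3. Let $\Omega_k$ be the finite set of transcripts of experiment $k$ on block $b_k$, and let $G_k$ be the corresponding output.

Define $\pi$ as a Markov chain that starts from $G_{J+1}=f$. For $k=J,\dots,0$, it draws $\omega_k$ from $\bar q_{k,b_k}(G_{k+1})$. In words, each run of the rule is trained on labels supplied by the previous run. This chain uses neither block $a$ nor the training set, so Lemma 5.2 applies. Call its random variable $\zeta_a$.

Given $v$, put $v_0:=v$, and for $1\le k\le J$ let $v_k$ attain the minimum in $e_k(v)$. Set

$$s_k:=e_k(v)=d(v,v_k)+c_k(v_k)\quad(0\le k\le J),\qquad s_{J+1}:=d(v,v^*),$$

and let $\nu$ be the product of the laws $q_{k,b_k}(v_k)$. By the triangle inequality and the definition of $c_k$,

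$$E_\nu d_b(G_k,v)\le s_k\qquad\text{for }b\ne b_k,\ 0\le k\le J+1.\tag{12}$$

Taking $b=a$ gives the first part of (10). Since $b_l\ne b_{l+1}$, (12) also gives

$$E_\nu d_{b_l}(v_l,G_{l+1})\le d(v_l,v)+s_{l+1}\le s_l+s_{l+1}.$$

The chain rule for KL states that

$$\operatorname{KL}(\nu_{\ge k}\|\pi_{\ge k})=\sum_{l=k}^JE_\nu\operatorname{KL}\big(q_{l,b_l}(v_l)\,\|\,\bar q_{l,b_l}(G_{l+1})\big).$$

So Lemma 5.3 yields the second part of (10).

We now average the conclusion of Lemma 5.2 over $a$, and let $\zeta$ be the mean of the $\zeta_a$. The maps $R$, $R_n$ and $g\mapsto\|g-f\|_1=\int(1-fg)\,dQ$ are affine on classifiers with values in $[-1,1]$. The averaged left-hand side therefore equals

$$(R-R_n)(f_v)-(R-R_n)(f)-\frac\tau2\|f_v-f\|_1+\frac\tau3\sum_{a=1}^3\mathbb E^\circ d_a(G_{0,a+1}(v),v^*).$$

It is at most $99S(v)+33t\,d(v,v^*)+64/(nt)+\zeta$. The sum over $a$ is at least $d(v,v^*)-c_0(v)\ge d(v,v^*)-S(v)$. As $\tau\le1$ and $33t-\tau/3\le-100t$, we obtain (11). □

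We can now prove (5). For $k\ge1$, the function $e_k$ is 1-Lipschitz with respect to $d$. Since $\sum_{k>J}2^{-k}=t$, the levels beyond $J$ nearly cancel:

$$\operatorname{pen}(v^*)-\operatorname{pen}(\hat v)\le100\{S(v^*)-S(\hat v)+t\,d(\hat v,v^*)\}.$$

By the definition of $\hat v$, the right-hand side also bounds $R_n(\hat f_n)-R_n(f_{v^*})$. Add this inequality to (11) at $v=\hat v$. The terms $S(\hat v)$ and $d(\hat v,v^*)$ drop out, leaving

$$R(\hat f_n)-R(f)\le R_n(f_{v^*})-R_n(f)+100S(v^*)+\frac\tau2\|\hat f_n-f\|_1+\frac{64}{nt}+\zeta.\tag{13}$$

The blocks are independent, so $\mathbb Ee_k(v^*)\le\mathbb Ec_k(v^*)=6\epsilon_k(f)$. They are also independent of the training set, so

$$\mathbb E\{R_n(f_{v^*})-R_n(f)\}\le\mathbb E\|f_{v^*}-f\|_1=2\epsilon_0(f).$$

Taking expectations in (13) proves (5).

For (6), let $\tau=512t$ be arbitrary. By (1), every $g$ with values in $[-1,1]$ satisfies $\tau\|g-f^*\|_1\le\mathcal E(g)+2H(\tau)$. Hence

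$$\frac\tau2\|\hat f_n-f\|_1\le\frac12\mathcal E(\hat f_n)+\frac12\mathcal E(f)+2H(\tau).$$

Insert this in (5) and rearrange. □

### 5.3. Proof of Theorem 2.2

Write (7) as $100\sum_{k\ge0}2^{-k}e_k(g)$, where $e_0(g)=L(g)/n$ and, for $k\geq1$, $e_k(g)$ is the minimum appearing in (7). Define $S$ as before.

First let $f\in\mathcal G$. We apply Lemma 5.2 with $\hat d=d_n$ and $\Omega_k=\mathcal G$. Under $\pi$, the coordinates are independent with probabilities proportional to $e^{-L}$. Given $g\in\mathcal G$, let $\nu$ be the point mass at $(g_0,\dots,g_J)$, where $g_0=g$ and $g_k$ attains $e_k(g)$. Put $s_k=e_k(g)$ and $s_{J+1}=d_n(g,f)$.

Then (10) holds, because $d_n(g,g_k)\le s_k$ and $L(g_k)\le n4^{-k}s_k$. Since $33t-\tau\le-100t$, we obtain (11) with $g$ in place of $f_v$ and $d_n(g,f)$ in place of $d(v,v^*)$. For $k\ge1$, $e_k$ is 1-Lipschitz with respect to $d_n$. The argument leading to (13) thus gives

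$$\mathbb ER(\hat f_n)-R(f)\le100\,\mathbb ES(f)+\frac\tau2\mathbb E\|\hat f_n-f\|_1+\frac{64}{nt}.$$

For a general binary $f$, apply this to the $g\in\mathcal G$ that attains $\epsilon_0(f)$. We have $e_0(g)\le\epsilon_0(f)$, and $\mathbb Ee_k(g)\le\epsilon_0(f)+\epsilon_k(f)$ for $k\ge1$. Also, $R(g)-R(f)\le\|g-f\|_1\le2\epsilon_0(f)$. This proves (5), with 203 in place of 602. Inequality (6) follows as before. □

## 6. Proof of Theorem 2.3 and of the results in Section 4

*Proof of Theorem 2.3.* Put $\gamma:=\kappa-1$. For $s>1$, let

$$\theta:=\frac{\gamma(s-1)}{s+2\gamma(s-1)}.$$

Choose $s$ so close to 1 that $\theta\kappa/\gamma\le\frac13$ and $\frac23(1-2\theta)\ge2\kappa/(4\kappa-1)$. This is possible because $\kappa>1$.

Let $Q(0)=\frac34$. For $j\ge1$, let $Q(-j)\propto j^{-3}$ and $Q(j)\propto j^{-s}$, with total mass $\frac18$ on each side. Let $f^*(x)=\operatorname{sign}x$. Under $P_1$, the labels are noise-free. The same holds under $P_\kappa$, except that

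$$2\eta(j)-1=u_j:=\tfrac12j^{-\gamma(s-1)},\qquad j\ge1.$$

Condition A holds, since $\sum_{i\ge j}Q(i)=O(u_j^{1/\gamma})$.

Take $\mathcal K(x,x')=1+1\{x=x'\ne0\}$. Its functions are $f(x)=b+w_x$ with $w_0=0$, and $\|f\|_{\mathcal K}^2=b^2+\sum_xw_x^2$. Put $\mu:=2n\lambda$. The optimality conditions for $\hat f^\lambda$ are

$$\mu b=\sum_i\alpha_iY_i,\qquad\mu w_x=\sum_{i:X_i=x}\alpha_iY_i\quad(x\ne0).$$

Here $\alpha_i\in[0,1]$, with $\alpha_i=1$ if $Y_i\hat f^\lambda(X_i)<1$, and $\alpha_i=0$ if $Y_i\hat f^\lambda(X_i)>1$.

Let $n_x$ be the number of observations at $x$, and let $\Delta_x:=-\sum_{i:X_i=x}Y_i$. We work on the event $\{n_0\ge2n/3\}$, whose complement has exponentially small probability. On it,

$$\min(1,n/(3\mu))\le b\le1.$$

Indeed, if $b<1$, then $\mu b\ge n_0-(n-n_0)\ge n/3$. If $b>1$, then $\alpha_i=0$ at the origin. Also no $w_x$ is positive, since the positive labels at such an $x$ would have $\alpha_i=0$. This gives the contradiction $b=\sum_xw_x\le0$.

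For $x\ne0$, we deduce three implications.

(a) If $n_x<\min(\mu,n/3)$, then $\hat f^\lambda(x)\ge b-n_x/\mu>0$.

(b) If $\Delta_x>\mu$, then $\hat f^\lambda(x)<0$. Otherwise the negative labels at $x$ have $\alpha_i=1$, so $w_x\le-\Delta_x/\mu<-1\le-b$, a contradiction.

(c) If $\mu\le n/3$ and $\Delta_x<\mu$, then $\hat f^\lambda(x)>0$. Otherwise the positive labels at $x$ have $\alpha_i=1$, so $w_x\ge-\Delta_x/\mu>-1=-b$, a contradiction.

*Part (i).* The features, and hence $\mu$, have the same law under both distributions. Suppose first that $\mathbb P(\mu\ge n^\theta)\ge\frac12$. Consider $x<0$ with $nQ(x)\le n^\theta/8$. By Markov's inequality and (a), it is misclassified with probability at least $\frac14$ for large $n$. These points have total mass of order $n^{-2(1-\theta)/3}$. This gives the first alternative.

Suppose next that $\mathbb P(\mu<n^\theta)\ge\frac12$. Put $j_0:=n^{1/(s+2\gamma(s-1))}$. For $j_0\le j\le2j_0$, we have $nQ(j)\asymp n^{2\theta}$ and $u_j\asymp n^{-\theta}$. For each such $j$, the event that $\mu<n^\theta$, $n_0\ge 2n/3$ and $\frac12\le n_j/(nQ(j))\le2$ has probability at least $\frac14$ for large $n$.

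This event depends only on the features. Given features in it, $\Delta_j$ is under $P_\kappa$ a sum of independent signs, with mean $O(n^\theta)$ and variance of order $n^{2\theta}$. By the Berry–Esseen theorem, $\Delta_j>n^\theta$ with conditional probability bounded away from zero. By (b), the expected excess risk is then at least a constant times

$$\sum_{j_0\le j\le2j_0}Q(j)u_j\asymp j_0^{-\kappa(s-1)}=n^{-\theta\kappa/\gamma}\ge n^{-1/3}.$$

*Part (ii).* Let $1\le\mu\le n/3$ be deterministic. By (b), a point $x<0$ is misclassified only if $n_x\le\mu$. The negative points with $nQ(x)\le2\mu$ have mass $O((\mu/n)^{2/3})$. There are $O(n^{1/3})$ others, and by Chebyshev's inequality each has $Q(x)\mathbb P(n_x\le\mu)\le4/n$. So the negative points contribute $O((\mu/n)^{2/3})$.

Under $P_1$, take $\mu=1$. By (c) and $b=1$, there are no other errors.

Under $P_\kappa$, take $\mu=n^{2\theta}$. For $j\ge1$, put $z_j:=\mu+nQ(j)u_j$. Bernstein's inequality gives

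$$\mathbb P(\Delta_j\ge\mu)\le\exp\big(-c\min\{z_j^2/(nQ(j)),\,z_j\}\big).$$

For $j\ge j_0$, the ratio $z_j^2/(nQ(j))$ is at least of order $n^{2\theta}$. For $j<j_0$, it is at least $4\mu u_j\ge 2n^\theta$. By (c), the positive points make a negligible contribution. The risk is therefore $O(n^{-2(1-2\theta)/3})$, which suffices by the choice of $s$.

*Part (iii).* Let $A$ predict $-1$ exactly at the points that it has seen with label $-1$. Its noise-free error is $\sum_{x<0}Q(x)(1-Q(x))^m=O(m^{-2/3})$. Apply Theorem 3.1 with $\rho=\frac12$. □

*Proof of Theorem 4.1.* The weights are admissible, since $\sum_ge^{-L(g)}\le\sum_je^{D_j}e^{-2D_j}\le1$. Fix $f\in\mathcal G_j$, where we may assume $D_j\le n$. Let $g$ be the selected member of $\mathcal G_j$ that agrees with $f$ on the additional features. The bound for consistent classifiers (Blumer *et al.* 1989) states that

$$\mathbb P(Q(g\ne f)>z)\le2e^{D_j}2^{-nz/2}.$$

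So $\mathbb E\,Q(g\ne f)=O(D_j/n)$. Moreover,

$$\sum_{k\le J}2^{-k}\epsilon_k(f)\le2Q(g\ne f)+\frac{4D_j}{nt}.$$

Apply (6) conditionally on the additional features. Take $t\asymp(D_j/n)^{(\kappa-1)/(2\kappa-1)}$, with $t\le1/(512C_0)$ if $\kappa=1$. Finally, use $\mathcal E=2\mathcal E_0$ for the binary classifiers $f$ and $\hat f_n$. □

*Proof of Theorem 4.2.* For each $0<\varepsilon\le1$, there is $g_\varepsilon\in\mathcal G$ with $L(g_\varepsilon)=O(\varepsilon^{-\rho})$ whose boundary is within $\varepsilon$ of $b^*$. It satisfies $Q(g_\varepsilon\ne f^*)=O(\varepsilon)$. Hence $\epsilon_k(f^*)=O((4^k/n)^{1/(1+\rho)})$ for $4^k\le n$, and Lemma 3.1 gives (i).

For (ii), apply (6) with $f=g_\varepsilon$, $\varepsilon=n^{-1/(2\kappa+\rho-1)}$, and the largest $J$ with $4^J\le n$. Then $\mathcal E(f)=O(\varepsilon^\kappa)$. For $4^k\le n\varepsilon^{1+\rho}$, use $\epsilon_k(f)=O(4^k\varepsilon^{-\rho}/n)$. For the remaining $k\le J$, use

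$$\epsilon_k(f)\le Q(f\ne f^*)+\epsilon_k(f^*)=O\big((4^k/n)^{1/(1+\rho)}\big).$$

After multiplication by $2^{-k}$, the first bounds increase geometrically in $k$. The second decrease geometrically, because $\rho>1$. So the sum in (6) is $O(n^{-1/2}\varepsilon^{(1-\rho)/2})=O(\varepsilon^\kappa)$. The terms $H(512t)$ and $1/(nt)$ are $O(n^{-1/2})$, which is of smaller order. □
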